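# Consistency by Agreement via a Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Agreement-based training asks a multilingual model to give the same translation, in a third language, for both sides of a parallel sentence pair. The main theorem of Al-Shedivat and Parikh (2019) states that, under an assumption on the data, a vanishing training loss of this kind forces a vanishing zero-shot cross-entropy. In this paper, we (i) prove the theorem in a few lines from a union bound and Gibbs' inequality, (ii) show that the proof covers every data distribution for which the statement is true, and (iii) extend it to connected translation graphs. We also make two corrections. The statement can fail at an endpoint that the original assumption permits, and the explicit rate in the original appendix is false.

## 1 Introduction

A system trained on French–English and English–Spanish text can be asked to translate French into Spanish (Johnson et al., 2017). The usual likelihood objective has no term for this *zero-shot* direction. Al-Shedivat and Parikh (2019), henceforth AP, add a term that rewards agreement between the Spanish translations of a French sentence and of its English counterpart. Their Agreement Zero-shot Consistency theorem says that an expected training loss of at most $\varepsilon$ gives a zero-shot cross-entropy of at most $\kappa(\varepsilon)$, where $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$.

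Their argument changes measure from the supervised model to the true distribution of a sentence given two of its translations. It then needs a lemma that bounds the resulting likelihood ratio in terms of two constants of the data, $\delta$ and $\xi$.

In this work, we avoid both steps. A zero-shot translation can be wrong only if the supervised translation is wrong or the two differ, and the training loss bounds the probability of each event. What remains is to pass from an error probability to a logarithmic loss.

The proof gives the theorem for all $\xi<1$, which is the whole range in which AP's rate is meaningful, and it does not use $\delta$. It also gives the theorem for every finitely supported distribution. For every distribution that it does not cover, we show that the statement is false.

## 2 Related work

Agreement objectives go back to Liang et al. (2006, 2008), and Chen et al. (2017) trained a zero-shot student against a supervised teacher. Garcia et al. (2020) related AP's agreement terms to objectives for unsupervised translation. Gao et al. (2023) justified a similar regularizer with a variational bound. We know of no proof of AP's theorem other than their own.

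Bounding one predictor's error by another's error plus their disagreement is a standard device, and we do not claim it as new. It is the triangle inequality for classification error used, for example, by Ben-David et al. (2010). Disagreement also controls error in the analysis of co-training (Dasgupta et al., 2001). Zhao et al. (2020) add up translation errors along paths in a language graph, under a generative model and for a different loss. Our contribution is to apply this device to AP's objective and to determine exactly when it yields a cross-entropy guarantee.

The obstruction we find comes from very small probabilities. A related issue leads Nielsen et al. (2026) to bound probabilities from below when controlling logit distances by KL divergence.

## 3 Background

### 3.1 Notation

**Languages.** Sentences form a countable set. A triple $(x_1,x_2,x_3)$ of equivalent sentences in languages $L_1,L_2,L_3$ is drawn from a true distribution $\mathbb P$. Expectations are under $\mathbb P$, logarithms are natural, and $0\log0=0$.

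**Translation.** The supervised directions are $\mathcal E_s=\{(1,2),(2,1),(2,3),(3,2)\}$. A *model* $q$ is any collection of conditional distributions $q_{ij}(\cdot\mid x_i)$ over sentences of $L_j$. We call $q_{23}$ the *teacher* and $q_{13}$ the *student*.

### 3.2 Agreement-based loss

For distributions $\alpha,\beta$ over sentences, let
$$
D(\alpha,\beta)=-\log\sum_z\alpha(z)\beta(z),\qquad C(\beta,\alpha)=-\sum_z\beta(z)\log\alpha(z).
$$
AP define their objective with $D$, use $C(\beta,\alpha)$ in their proof, and symmetrize it for training. To cover all of these, we let the agreement term $A(\alpha,\beta)$ be any one of $D(\alpha,\beta)$, $C(\beta,\alpha)$, $C(\alpha,\beta)$, or the mean or sum of the last two. In each case $A\ge D\ge0$, by Jensen's inequality.

The loss of a triple, which is $-(\mathcal L^{\rm agree}_{12}+\mathcal L^{\rm agree}_{23})$ in AP's notation, is
$$
\begin{aligned}
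\ell={}&\sum_{(i,j)\in\mathcal E_s}-\log q_{ij}(x_j\mid x_i)\\
&+A\big(q_{13}(\cdot\mid x_1),\,q_{23}(\cdot\mid x_2)\big)+A\big(q_{31}(\cdot\mid x_3),\,q_{21}(\cdot\mid x_2)\big).
\end{aligned}
$$
Every summand is nonnegative. The expected training loss and the zero-shot cross-entropy are
$$
R(q)=\mathbb E[\ell],\qquad Z(q)=\mathbb E[-\log q_{13}(x_3\mid x_1)].
$$

## 4 Zero-shot consistency

The conclusion of AP's theorem is the following property of the data.

**Definition 1 (Consistency of Agreement).** *Agreement is consistent for $\mathbb P$ if there is a function $\kappa$, with $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$, such that every model with $R(q)\le\varepsilon$ has $Z(q)\le\kappa(\varepsilon)$.*

The function $\kappa$ may depend on $\mathbb P$ but not on $q$, and it need only be finite for small $\varepsilon$. AP assert consistency under the assumption that, for distinct $i,j,k$,
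$$
0\le\delta\le\mathbb E_{x_k\mid x_i,x_j}\big[\mathbb P(x_i\mid x_j,x_k)\big]\le\xi\le1. \tag{1}
$$
Their theorem specifies no rate, but its proof arrives at
$$
\kappa_{\rm AP}(\varepsilon)=\frac{\varepsilon}{\log(1/\xi)-\delta\varepsilon}. \tag{2}
$$
The denominator can be positive only when $\xi<1$, so their argument implicitly requires this.

## 5 Approach

### 5.1 Consistency by a union bound

Informally, let the student and the teacher each sample a translation. The agreement term bounds the chance that the samples differ, and the supervised term bounds the chance that the teacher misses the reference. So the student misses the reference with probability at most $R(q)$.

To turn this into a cross-entropy bound, we use two constants of the data:
$$
H=\sum_{(i,j)\in\mathcal E_s}H(x_j\mid x_i),\qquad p=\inf\{\mathbb P(x_1,x_3):\mathbb P(x_1,x_3)>0\}.
$$
Here $H(\cdot\mid\cdot)$ denotes conditional entropy. Note that $p>0$ exactly when $(x_1,x_3)$ takes finitely many values, as it does for a finite vocabulary and bounded sentence length. Put $\varepsilon_0=\max\{H,p\}$.

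**Theorem 2 (Agreement Zero-shot Consistency).** *If $R(q)\le\varepsilon<\varepsilon_0$, then*
$$
Z(q)\le\frac{\varepsilon}{1-\varepsilon/\varepsilon_0}.
$$
*Hence agreement is consistent whenever $\varepsilon_0>0$. This includes every $\mathbb P$ that satisfies (1) with $\xi<1$, because (1) implies $H\ge\log(1/\xi)$.*

The complete proof is Appendix A.1, and it uses none of our other results. The same union bound works along any path of supervised pairs (Appendix A.2).

**Corollary 3.** *Consider $k$ languages whose supervised pairs, each trained in both directions, form a connected graph. Let $\ell$ be the sum of all supervised log losses and of one agreement term for each supervised pair and each remaining language. Let $H$ sum over all supervised directions, and let $p$ be the infimum of the positive probabilities of $k$-tuples. Then the bound of Theorem 2 holds in every zero-shot direction.*

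### 5.2 Limits of the guarantee

Theorem 2 covers two different situations.

**Unambiguous translations.** Suppose $H=0$ and $p>0$. Zero loss is then attainable, and the bound is tight to first order. For $A=D$, a model that is exact except for $q_{13}(x_3\mid x_1)=e^{-\varepsilon}$ has $R=Z=\varepsilon$.

**Ambiguous translations.** Suppose $H>0$, as is always the case when $\xi<1$. No model has loss below $H$, so the limit in Definition 1 holds vacuously. This is a feature of AP's statement, however it is proved.

One might hope for a finite bound at the losses that models do attain. With infinitely many target sentences, there is none (Appendix A.3).

**Theorem 4 (Rare Sentences).** *Suppose that $x_3$ takes infinitely many values and that some model has $R<\varepsilon$. Then $Z$ is unbounded over the models with $R<\varepsilon$.*

Like AP's theorem, this statement places no restriction on the architecture. It shows that no choice of assumptions on $\mathbb P$ can give consistency in more cases than Theorem 2 does.

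**Corollary 5.** *Agreement is consistent for $\mathbb P$ if and only if $\varepsilon_0>0$. In particular, (1) with $\xi=1$ does not imply consistency. Moreover, the rate (2) can fail even when $0<\delta=\xi<1$ and its denominator is positive.*

**The original argument.** The gap behind (2) concerns the quantity
$$
s=\sup_{x_1,x_3}\ \mathbb E[-\log q_{23}(x_3\mid x_2)\mid x_1,x_3],
$$
where the supremum is over pairs of positive probability. AP's lemma needs $s\le\delta\varepsilon$, while their hypothesis controls only the average over pairs. Their idea of bounding the teacher's weight on the reference from below is still useful, and it needs no change of measure (Appendix A.4).

**Claim 6.** *For the agreement term $A(\alpha,\beta)=C(\beta,\alpha)$ of AP's proof, $Z(q)\le e^{s}R(q)$. If $p>0$, then for every $\varepsilon>0$, $R(q)\le\varepsilon$ implies $Z(q)\le\varepsilon e^{\varepsilon/p}$.*

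On finite supports, this gives a finite bound at every attainable loss, including for ambiguous translations.

## 6 Conclusion

We proved the consistency of agreement-based learning from a union bound and Gibbs' inequality, for exactly those distributions where it holds. The cross-entropy guarantee is limited by the entropy of the data and by rare sentences. The inequality beneath it needs no assumption: a sampled zero-shot translation misses the reference with probability at most the expected training loss.

## A Appendices

Throughout, we write
$$
a=q_{13}(x_3\mid x_1),\qquad b=q_{23}(x_3\mid x_2),\qquad c=\sum_z q_{13}(z\mid x_1)\,q_{23}(z\mid x_2).
$$

### A.1 Proof of agreement consistency

*Proof of Theorem 2.* Fix a triple, and independently draw $Y_1\sim q_{13}(\cdot\mid x_1)$ and $Y_2\sim q_{23}(\cdot\mid x_2)$. If $Y_1\ne x_3$, then $Y_2\ne x_3$ or $Y_1\ne Y_2$. Therefore
$$
1-a\le(1-b)+(1-c)\le-\log b-\log c\le\ell, \tag{3}
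$$
and so $\mathbb E[1-a]\le\varepsilon$.

Cross-entropy is at least entropy (Gibbs' inequality), so $H\le R(q)<\varepsilon_0$. This forces $\varepsilon_0=p$. Each pair $(x_1,x_3)$ in the support has probability at least $p$, so it satisfies $1-a\le\varepsilon/p<1$. Thus
$$
-\log a\le\frac{1-a}{a}\le\frac{1-a}{1-\varepsilon/p},
$$
and taking expectations gives the bound.

Finally, averaging (1) gives $\mathbb E[\mathbb P(x_3\mid x_1,x_2)]\le\xi$. Since conditioning reduces entropy, Jensen's inequality yields
$$
H\ge H(x_3\mid x_1,x_2)=\mathbb E[-\log\mathbb P(x_3\mid x_1,x_2)]\ge\log(1/\xi).\qquad\blacksquare
$$

### A.2 Connected translation graphs

*Proof of Corollary 3.* For a zero-shot direction $(i,j)$, choose a simple path $i=i_0,\dots,i_r=j$ of supervised pairs. Fix a tuple, independently draw $Y_m\sim q_{i_mj}(\cdot\mid x_{i_m})$ for $m<r$, and put $Y_r=x_j$. If $Y_0\ne x_j$, then two consecutive $Y$'s differ. Hence
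$$
1-q_{ij}(x_j\mid x_i)\le\sum_{m<r}\Pr(Y_m\ne Y_{m+1})\le\sum_{m<r}-\log\Pr(Y_m=Y_{m+1})\le\ell.
$$
The last step holds because the final summand is a supervised term of $\ell$, and the others are bounded by distinct agreement terms. This replaces (3), and the second paragraph of A.1 applies to $(x_i,x_j)$. $\blacksquare$

### A.3 Counterexamples

*Proof of Theorem 4.* We make the teacher neglect one rare sentence. This costs little, and it lets the student neglect that sentence far more.

Take $q$ with $R(q)<\varepsilon$. Fix a sentence $w$ and a number $\eta\in(0,1)$, and let $h=-\log(1-\eta)$. Let $v\ne w$ have $\pi=\mathbb P(x_3=v)>0$, and put $t=\pi^2$.

For a distribution $\mu$ and $\lambda\in(0,1]$, define $T_\lambda\mu$ as follows. Multiply all masses by $1-\eta$, multiply the mass at $v$ further by $\lambda$, and add everything removed to $w$. The amount added lies in $[\eta,\eta+\mu(v)]$. Obtain $q'$ from $q$ by replacing each $\alpha=q_{13}(\cdot\mid x_1)$ and each $\beta=q_{23}(\cdot\mid x_2)$ with
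$$
\alpha'=T_{e^{-1/t}}\,\alpha,\qquad\beta'=T_t\,\beta.
$$

Now let $v$ run through infinitely many distinct values of $x_3$. Then $\pi\to0$, and $\alpha(v),\beta(v)\to0$ for each fixed $(x_1,x_2)$. Since $\alpha'(v)\le e^{-1/t}$,
$$
Z(q')\ge\pi/t=1/\pi\to\infty.
$$
Only two terms of $\ell$ change: the teacher's supervised term and the agreement term on $L_3$.

**Supervised term.** Its expectation grows by at most $h+\pi\log(1/t)$, which tends to $h$.

**Agreement term $D$.** We have
$$
\sum_z\alpha'(z)\beta'(z)\ge\max\big\{\eta^2,\ (1-\eta)^2\big(c-\alpha(v)\beta(v)\big)\big\}.
$$
The negative logarithm of the right side lies in $[0,2\log(1/\eta)]$, and its pointwise limit is at most $D(\alpha,\beta)+2h$. By bounded convergence, the expectation of $D$ grows by at most $2h+o(1)$.

**Agreement terms $C$.** For any distribution $\nu$ and any $\lambda'\in(0,1]$,
$$
-\log(T_{\lambda'}\nu)(z)\le-\log\nu(z)+h+\mathbf 1\{z=v\}\log(1/\lambda'),
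$$
and also $-\log(T_{\lambda'}\nu)(w)\le\log(1/\eta)$. Apply the first bound to the scaled masses of $T_\lambda\mu$, and the second to the mass added at $w$. This gives
$$
C(T_\lambda\mu,T_{\lambda'}\nu)\le C(\mu,\nu)+h+\mu(v)\,\lambda\log(1/\lambda')+\big(\eta+\mu(v)\big)\log(1/\eta).
$$
We have $\lambda\log(1/\lambda')\le1$ both for $(\lambda,\lambda')=(t,e^{-1/t})$ and for $(\lambda,\lambda')=(e^{-1/t},t)$. Also, $\mathbb E[\alpha(v)]$ and $\mathbb E[\beta(v)]$ tend to zero by bounded convergence. So each of the two expected cross-entropies grows by at most $h+\eta\log(1/\eta)+o(1)$.

For every choice of $A$, we conclude that
$$
\limsup_v R(q')\le R(q)+3h+2\eta\log(1/\eta).
$$
The right side is below $\varepsilon$ if $\eta$ was chosen small enough. $\blacksquare$

*Proof of Corollary 5.* Sufficiency is Theorem 2. Suppose that $\varepsilon_0=0$. Since $H=0$, each sentence of a triple determines the other two, and the true conditionals form a model with $R=0$. Since $p=0$, there are infinitely many triples, and hence infinitely many values of $x_3$. By Theorem 4, no finite $\kappa(\varepsilon)$ is valid for any $\varepsilon>0$. Such distributions exist (take $x_1=x_2=x_3$ with infinite support), and they satisfy (1) with $\delta=\xi=1$.

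For the last assertion, let $x_i$ encode the pair $(N,U_i)$. Here $N$ has infinite support, each $U_i$ is uniform on ten values, and $N,U_1,U_2,U_3$ are independent. Then (1) holds with $\delta=\xi=1/10$. Under the true conditionals, each supervised term, each $D$ and each $C$ equals $\log10$, so $R\le8\log10$. At $\varepsilon=9\log10$, formula (2) gives $90$, whereas $Z$ is unbounded by Theorem 4. $\blacksquare$

### A.4 A bound at every loss level

*Proof of Claim 6.* Keeping only $z=x_3$ in the agreement term gives $\ell\ge b\,(-\log a)$. By Jensen's inequality, $\mathbb E[b\mid x_1,x_3]\ge e^{-s}$. Since $a$ depends only on $(x_1,x_3)$, it follows that $R(q)\ge e^{-s}Z(q)$. If $p>0$, then $\mathbb E[-\log b]\le\varepsilon$ gives $s\le\varepsilon/p$. $\blacksquare$
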